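\documentclass[authoryear]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib,url,enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand*{\set}[1]{\left\{#1\right\}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\dd}{\mathrm{d}}
\newcommand*{\hb}{\hat{\beta}}
\newcommand*{\ind}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{What noise can buy: the payoffs of a patient sender in Poisson signalling with linear costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the equilibrium payoffs of a two-type signalling game in continuous time. Effort is hidden, has a linear cost, and lowers the rate of a public Poisson signal without making it zero. Strategies may depend on the whole signal history.

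If maximal effort costs the bad type more than any reputation is worth, the upper boundary of the equilibrium payoff set is found exactly in the limit as the sender becomes patient. It is given by a dynamic persuasion problem with a payoff floor on every path of beliefs, or equivalently by a biconvex envelope, and does not depend on the signal rates. If maximal effort costs the good type at least twice what any reputation is worth, the entire limit set is found. Without noise, no equilibrium lies above the segment joining least-cost separation to pooling. The boundary with noise lies strictly above this segment if and only if the benefit function satisfies an explicit nonconvexity condition.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A sender who signals over a long period is seldom observed accurately. A manager may take care over routine compliance in order to look competent, because care comes more cheaply to a competent manager. Investors do not see the care. They see an occasional lapse, which even the most careful manager can suffer, and they reward the manager according to their current opinion of him.

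\citet{heinsalu2017} models such situations with a Poisson signal and finds Markov equilibria quite unlike those of \citet{spence1973}: for a while, the high-cost (bad) type works harder than the low-cost (good) type. The reason is that the types disagree about whether a future period of scrutiny is worth avoiding. This finding raises a broader question. Which payoffs can the equilibria of dynamic noisy signalling deliver, and are they the payoffs familiar from signalling without noise?

The present paper answers this question for a patient sender in Heinsalu's model, with linear costs, a smooth benefit function and a strictly positive minimal signal rate. All history-dependent pure strategies are allowed. Normalise the benefit from reputation to range from $0$ to $1$. Let $c_G<c_B$ be the flow costs of maximal effort, and let $\kappa=c_G/c_B$. In the patient limit, the bad type earns at most his pooling payoff. If $c_B>1$ and he earns $v$, strictly between zero and that payoff, then the most that the good type can earn is
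\[
\kappa v+(1-\kappa)\Gamma .
\]
Here $\Gamma$ is the value of a problem that involves neither effort nor noise. A designer releases information about the type over time. She maximises the good type's expected discounted benefit, subject to the discounted benefit being at least $v$ \emph{on every path of beliefs}. If $c_G\geq2$, then the limit set consists of all the payoff pairs between this boundary and the diagonal.

The formula shows that noise can enlarge the set of payoffs. In the noiseless game, however often it is repeated and whatever the beliefs off the path, payoffs lie on or below the segment from least-cost separation to pooling. With noise and $c_B>1$, the boundary is strictly above that segment exactly when a certain transform of the benefit function exceeds its convex envelope at the prior. If the benefit is a power of the belief, this happens exactly when the sender is risk averse. The gain persists as monitoring becomes arbitrarily accurate.

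The source of the gain is the disagreement over scrutiny. Suppose that passing a noisy test leads to a high reputation, which must be maintained by effort, and failing leads to a modest reputation and a quiet life. The bad type can be made indifferent between the two, while the good type strictly prefers to pass. The good type nevertheless fails sometimes, which keeps the modest reputation from collapsing. The bad type's reward for failing then reduces the effort needed to deter him from passing. Without noise, the good type would never fail such a test.

\subsection{Literature}

The model and the screening role of scrutiny come from \citet{heinsalu2017}. Other treatments of hidden signalling effort over time include \citet{heinsalu2018}, on how effort tracks a changing environment, and \citet{dilme2019}, on a seller who signals until she trades. I am not aware of an earlier characterisation of the limit payoff set in a model of this kind.

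Repeated signalling with observed actions is studied by \citet{noldeke1990} and \citet{kaya2009}, among others. \citet{starkov2023} shows that when periods are short and receivers never revive a type they have ruled out, payoff-relevant signalling takes the form of attrition. Here no history is off the path, so no assumption about such beliefs is needed.

The closest payoff characterisation is that of \citet{pei2021}, who finds the highest equilibrium payoff of each cost type in a repeated trust game. His equilibria combine slow learning with an absorbing phase, as does the probation regime below. His receivers care about the sender's action, whereas those in this paper care about his type.

That noise can help communication is known from \citet{blume2007}, and for costly messages from \citet{rick2013} and \citet{whitmeyer2019}. \citet{corrao2023} and \citet{liu2024} analyse mediators, the latter with money burning. These models have a single round of communication. In the present paper the noise is fixed, the sender reacts to each signal as it arrives, and the task is to find out how much mediation such noise can supply.

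Several tools are borrowed. Biconvexity entered the study of incomplete information through \citet{hart1985} and \citet{aumann1986}. The designer's problem is a dynamic relative of \citet{kamenica2011}, and its floor recalls the securability of \citet{lipnowski2020}. Promised payoffs are handled as in \citet{abreu1990} and \citet{sannikov2008}. Delay replaces public lotteries, in the spirit of \citet{fudenberg1991}.

\section{Setup}

A sender privately knows his type $\theta\in\set{G,B}$. The market assigns probability $\mu$ to $G$. Write $L=\mu/(1-\mu)$ for the likelihood ratio and $l=\ln L$, with prior value $l_0\in\mathbb{R}$. At each time $t\geq0$ the sender picks a hidden effort $e_t\in[0,1]$ and receives the flow payoff $\beta(l_t)-c_\theta e_t$, where $0<c_G<c_B$. The benefit $\beta$ is twice continuously differentiable, with $\beta'>0$, $\beta(-\infty)=0$ and $\beta(\infty)=1$. Put $\hb(L)=\beta(\ln L)$ and $\kappa=c_G/c_B$.

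The market observes a counting process $N$ of signals, with rate
\[
x(e_t)=\lambda(1-e_t)+d,\qquad \lambda>0,\quad d>0 .
\]
Let $R=(\lambda+d)/d$. A \emph{strategy} is a $[0,1]$-valued process that is predictable with respect to $N$. Because $d>0$, the laws of $N$ under any two strategies are equivalent on every finite horizon. If the market expects the strategies $(e_G^*,e_B^*)$, with rates $x_\theta=x(e^*_\theta)$, then Bayes' rule gives
\begin{align}
\label{bayes}
\dd l_t=(x_B-x_G)\,\dd t+\ln(x_G/x_B)\,\dd N_t .
\end{align}
Thus $L_t/L_0$ is the density, on histories up to $t$, of the law under $e_G^*$ with respect to the law under $e_B^*$. Expectations under these laws are written $\E_G$ and $\E_B$. With discount rate $r>0$, type $\theta$'s payoff from a strategy $e$ is
\begin{align}
\label{payoff}
\E^e\int_0^\infty r\exp(-rt)\,[\beta(l_t)-c_\theta e_t]\,\dd t .
\end{align}

\begin{defi}
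An \emph{equilibrium} is a pair $(e_G^*,e_B^*)$ such that each $e_\theta^*$ maximises~\eqref{payoff} when $l$ follows~\eqref{bayes}. The set of equilibrium payoff pairs $(V_B,V_G)$ is $\mathcal{E}_r$.
\end{defi}

Zero effort by both types is an equilibrium, called \emph{pooling}, with payoffs $(\beta(l_0),\beta(l_0))$. The least-cost separating payoffs of the static game \citep{riley1979} are $(0,1-\kappa)$. By a change of time units, letting $r\to0$ is the same as fixing $r$ and multiplying $\lambda$ and $d$ by a common factor that tends to infinity. The patient limit is therefore also a limit of accurate monitoring.

Incentives depend only on the \emph{stake}, which is the continuation payoff lost when a signal arrives. The following lemma is standard. All proofs are in the appendix.

\begin{lemma}
\label{lem:ic}
Fix the market's expectations and a strategy $\hat e$ of type $\theta$. A bounded process $V$ is the continuation payoff from $\hat e$ if and only if, for some bounded predictable stake $a$,
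\begin{align}
\label{promise}
\dd V_t=r\,[V_t-\beta(l_t)+c_\theta\hat e_t]\,\dd t-a_t\,[\dd N_t-x(\hat e_t)\,\dd t].
\end{align}
The strategy is optimal if and only if $\hat e_t$ maximises $(\lambda a_t-rc_\theta)e$ over $e\in[0,1]$ at almost every time and history. In that case $0\leq V_t\leq1$.
\end{lemma}

\section{Equilibrium payoffs}

A \emph{schedule} from $l$ is a martingale $(\mu_s)_{s\geq0}$ of beliefs in $(0,1)$ whose mean is $\mu=\exp(l)/(1+\exp(l))$. It has finitely many paths, each a right-continuous step function with finitely many jumps. The discounted benefit along a path is
\[
X=\int_0^\infty\exp(-s)\,\hb\!\left(\frac{\mu_s}{1-\mu_s}\right)\dd s .
\]
Conditional on $G$, the probability of a path is its unconditional probability times $\mu_\infty/\mu$. For $0<v<\beta(l)$, define
\begin{align}
\label{gamma}
\Gamma(l,v)=\sup\set{\E[X\mid G]:\ X\geq v\text{ on every path}},
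\end{align}
where the supremum is over schedules from $l$. Let
\[
W(v)=\kappa v+(1-\kappa)\Gamma(l_0,v).
\]
It is shown below that $\Gamma(l_0,\cdot)$ is concave and nonincreasing, with limit $1$ at $v=0$. Extend it and $W$ continuously to $[0,\beta(l_0)]$, and put
\[
K=\set{(v,w):\ 0\leq v\leq\beta(l_0),\ \ v\leq w\leq W(v)} .
\]
This compact convex set depends only on $\beta$, $l_0$ and $\kappa$.

\begin{thm}
\label{thm:main}
\leavevmode
\begin{enumerate}[(a)]
\item For every $\epsilon>0$ and all small enough $r$, every point of $\mathcal{E}_r$ is within $\epsilon$ of $K$.
\item Suppose $c_B>1$. For every $v\in(0,\beta(l_0))$, every $\epsilon>0$ and all small enough $r$, there is an equilibrium with $V_B=v$ and $|V_G-W(v)|<\epsilon$.
\item Suppose $c_G\geq2$. Then $\mathcal{E}_r$ converges to $K$ in the Hausdorff distance as $r\to0$.
\end{enumerate}
The payoffs in (b) and (c) can be approached by equilibria with $e_G^*\geq e_B^*$ after every history.
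\end{thm}

The equilibria are exact and use no public randomisation. When $c_B>1$, parts (a) and (b) determine the limit Pareto frontier, which is the undominated part of the graph of $W$. The last sentence of the theorem says that the switched efforts of \citet{heinsalu2017} are not needed to reach it.

To see where the bound comes from, let $b$ and $\bar e$ be the good type's expected discounted benefit and effort. Then $V_G=b-c_G\bar e$. Either type can imitate the other, so $V_B\geq b-c_B\bar e$ and
\begin{align}
\label{mimic}
V_B\leq V_G\leq\kappa V_B+(1-\kappa)b .
\end{align}
The difficulty is to bound $b$. Suppose a signal lowers the belief. Then the bad type is exerting less than maximal effort, so his stake is at most $rc_B/\lambda$. Suppose instead that a signal raises the belief, as under switched efforts. Then he is exerting positive effort, so the signal hurts him. In both cases, up to a term of order $r$, his continuation payoff moves weakly against his reputation. This suggests that even the least favourable path of beliefs must be able to pay him $V_B$, which is the floor in~\eqref{gamma}.

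\subsection{Calculating the boundary}

Let $D=\{(L,v):L>0,\ 0<v<\hb(L)\}$ and $g(L)=L(1-\hb(L))$. A function on $D$ is \emph{biconvex} if it is convex in each argument separately. Let $\Psi$ be the largest biconvex function on $D$ with $\Psi(L,v)\leq g(L)$.

\begin{prop}
\label{prop:dual}
For $(L,v)\in D$,
\[
\Gamma(\ln L,v)=1-\Psi(L,v)/L .
\]
The function $\Psi$ is nonincreasing in $L$ and nondecreasing in $v$, with $\Psi(L,0+)=0$. It is submodular: $\Psi(L,v)-\Psi(L,v')$ is nonincreasing in $L$ whenever $v'<v$.
\end{prop}

Submodularity is what prevents the good type from gaining when the bad type's payoff moves strictly against the belief. The proof also gives an algorithm. On a grid of $n$ beliefs, the approximation to $\Psi$ is obtained from $n$ one-dimensional convex envelopes.

Two cases have closed forms. Define
\[
\gamma(v)=(1-v)\exp(\beta^{-1}(v)),\qquad h(L)=\frac{L(1-\hb(L))}{\hb(L)} .
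\]
Let $\operatorname{vex}h$ be the largest convex function below $h$ on $(0,\infty)$. Let $W_0$ be the affine function whose graph joins least-cost separation $(0,1-\kappa)$ to pooling $(\beta(l_0),\beta(l_0))$.

\begin{prop}
\label{prop:closed}
\leavevmode
\begin{enumerate}[(a)]
\item If $\gamma$ is convex, then $W(v)=\kappa v+(1-\kappa)(1-\gamma(v)/L_0)$.
\item If $h(L_0)=\operatorname{vex}h(L_0)$, then $W=W_0$. Otherwise $W(v)>W_0(v)$ for every $v\in(0,\beta(l_0))$.
\end{enumerate}
\end{prop}

In case (a), an approximately optimal schedule splits the prior at once into near certainty of $G$ and a belief worth just over $v$. In the first case of (b), it keeps the prior for a while and then almost reveals the type.

\subsection{Equilibria near the boundary}
\label{sec:plans}

The equilibria in Theorem~\ref{thm:main}(b) have three regimes. While \emph{waiting}, neither type exerts effort. In a \emph{test}, the belief moves in bounded time to one of two levels. Play ends in \emph{probation}, in which both types exert almost maximal effort and the belief moves slowly. Probation lasts until the bad type's promised payoff reaches the pooling payoff at the current belief, after which the types pool. In tests and in probation the bad type is exactly indifferent among efforts, so the second inequality in~\eqref{mimic} binds.

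The order of the regimes is recorded in a plan.

\begin{defi}
A \emph{plan} is a finite rooted tree whose nodes are labelled by points $(L,v)\in D$. Each node has a \emph{value} $b$ and is of one of three kinds.
\begin{itemize}
\item A \emph{leaf} has value $b=\hb(L)$.
\item A \emph{wait} has one child $(L,v')$ with $v'<v$ and value $b'$. Its value is
\begin{align}
\label{waitvalue}
b=(1-\delta)\hb(L)+\delta b'=v+\delta(b'-v'),\qquad\delta=\frac{\hb(L)-v}{\hb(L)-v'} .
\end{align}
\item A \emph{test} has children $(L^-,v)$ and $(L^+,v)$ with values $b^-$ and $b^+$, where $L^-<L<L^+\leq RL^-$. Its value is $b=pb^++(1-p)b^-$, where $p=qL^+/L$ and $q$ solves $L=qL^++(1-q)L^-$.
\end{itemize}
\end{defi}

The numbers $p$ and $q$ are the probabilities with which $G$ and $B$ pass the test. By induction, $v<b<1$ at every node. The appendix shows that $\Gamma(\ln L,v)$ is the supremum of the values of plans with root $(L,v)$. It then turns a nearly optimal plan into an equilibrium, with probation at the leaves.

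\subsection{Scope of the result}

Restrictions on costs cannot be avoided in parts (b) and (c). Imitation gives $V_G-V_B\leq c_B-c_G=(1-\kappa)c_B$. If $c_B<1$, then the point $(0,W(0))$ cannot be approached and (b) fails. If $c_G<1$ and the prior is high enough, then $(0,0)$ cannot be approached. Indeed, $V_G\geq b-c_G$, and $b$ is uniformly close to $1$ for high priors because $1/L_t$ is a martingale under $e_G^*$. The constant $2$ in (c) is not claimed to be the best possible.

Part (a) applies to Markov equilibria. The equilibria constructed for (b) and (c) keep track of a promised payoff as well as the belief, and the limit set for equilibria that are Markov in the belief alone is not determined here. Nonlinear costs, more types, $d=0$ and other signal processes are also outside the theorem.

\section{Noiseless signalling}

For comparison, consider the discrete time game with observed effort, as in Section~4 of \citet{heinsalu2017}. In each period the sender chooses an effort $e\geq0$, the market updates $l$, and the sender receives $\beta(l)-c_\theta e$. Payoffs are discounted averages, with any discount factor in $[0,1)$. Each type may randomise over finitely many efforts after each history. Beliefs follow Bayes' rule on the path and are arbitrary off it.

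\begin{prop}
\label{prop:noiseless}
In every equilibrium of the noiseless game, $0\leq V_B\leq\beta(l_0)$ and $V_G\leq W_0(V_B)$.
\end{prop}

Suppose $c_B>1$. By Theorem~\ref{thm:main} and Prop.~\ref{prop:closed}, the patient limit of the noisy game goes beyond this bound if and only if $h(L_0)>\operatorname{vex}h(L_0)$.

For example, let the benefit be $\mu^\alpha$, so that $h(L)=L[(1+1/L)^\alpha-1]$. If $\alpha\geq1$, then $h$ is the perspective of a convex function, hence convex, and noise adds nothing to the upper boundary. If $0<\alpha<1$, then $h(0+)=0$ and $h$ is bounded, so $\operatorname{vex}h=0$. Noise then raises the boundary at every prior.

Take $\alpha=\frac12$, $\mu_0=\frac14$, $c_G=2$ and $c_B=4$. Then $W_0\equiv\frac12$, so no noiseless equilibrium gives the good type more than $\frac12$. The function $\gamma(v)=v^2/(1+v)$ is convex, and
\[
W(v)=\frac{1+v}{2}-\frac{3v^2}{2(1+v)} .
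\]
The maximum is $3-\sqrt6\approx0.55$, at $v=\sqrt{3/2}-1\approx0.22$. Both types are strictly better off at this point than under least-cost separation. Fig.~\ref{fig:set} shows the limit set.

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=11cm,y=7cm]
\filldraw[fill=gray!20,thick] (0,0) -- plot[domain=0:0.5,samples=40] (\x,{0.5+\x/2-1.5*\x*\x/(1+\x)}) -- cycle;
\draw[dashed] (0,0.5)--(0.5,0.5);
\draw[->] (0,0)--(0.6,0) node[right] {$V_B$};
\draw[->] (0,0)--(0,0.63) node[left] {$V_G$};
\node[left] at (0,0.5) {separation};
\node[right] at (0.5,0.5) {pooling};
\node[above] at (0.225,0.55) {$W$};
\node[below] at (0.225,0.5) {$W_0$};
\node at (0.12,0.3) {$K$};
\end{tikzpicture}
\caption{The limit set for benefit $\sqrt{\mu}$, prior $\frac14$, $c_G=2$ and $c_B=4$. Noiseless equilibria lie on or below the dashed line.}
\label{fig:set}
\end{figure}

\section{Conclusion}

With linear costs and $c_B>1$, the upper boundary of a patient sender's payoffs in Poisson signalling is described by one persuasion problem. The signal rates drop out of the answer, but the presence of noise matters. It lets the good type fail a test that he strictly prefers to pass, and his failures support the reputation of the bad type, who then needs less deterrence. When this effect is valuable, the noiseless game understates what signalling can achieve, even under very accurate monitoring.

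\appendix
\section{}

\begin{proof}[Proof of Lemma~\ref{lem:ic}.]
Every martingale of the filtration generated by $N$ is a constant plus a stochastic integral against the compensated process \citep[Ch.~III]{bremaud1981}. Applying this to the conditional expectation of the total payoff gives~\eqref{promise}. The stake can be taken bounded, because $V$ is bounded and the signal rate is at least $d$.

Conversely, let $(V,a)$ be a bounded solution of~\eqref{promise} and let $e$ be any strategy. Under $e$, the drift of $\dd N_t-x(\hat e_t)\dd t$ is $-\lambda(e_t-\hat e_t)$. Integrating $\dd[\exp(-rt)V_t]$ shows that the payoff from $e$ is
\[
V_0+\E^e\int_0^\infty\exp(-rt)(\lambda a_t-rc_\theta)(e_t-\hat e_t)\,\dd t .
\]
The same identity holds conditionally on the history at any time. It identifies $V$ as the continuation payoff and, since the laws are equivalent on finite horizons, gives the optimality criterion. Comparison with zero effort gives $V_t\geq0$ for an optimal strategy.
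\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:dual}.]
Define the \emph{loss} at a node of a plan as $L(1-b)$. It equals $g(L)$ at a leaf. At a wait it is $(1-\delta)g(L)$ plus $\delta$ times the child's loss. At a test it is the average of the children's losses, with weights $q$ and $1-q$. Let $\Phi(L,v)$ be the infimum of the loss over plans with root $(L,v)$.

\emph{Step 1: elementary properties.} Clearly $0\leq\Phi\leq g$. Placing a wait before a plan shows that $f=\Phi$ satisfies
\begin{align}
\label{waitineq}
f(L,v)\leq\frac{v-v'}{\hb(L)-v'}\,g(L)+\frac{\hb(L)-v}{\hb(L)-v'}\,f(L,v')\qquad(v'<v).
\end{align}
Placing a test before two plans shows that $\Phi(\cdot,v)$ is locally convex, hence convex. It is nonincreasing, because $\Phi(L,v)/L\leq1-\hb(L)\to0$ as $L\to\infty$. Therefore $\Phi(L,v)\leq g(L')\leq L'$ whenever $L'\leq L$ and $v<\hb(L')$, which gives $\Phi(L,0+)=0$. With $\Phi(L,0):=0$, inequality~\eqref{waitineq} also holds for $v'=0$.

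The following comparison will be used twice.
\begin{itemize}
\item[($*$)] Let $S\subseteq(0,\infty)$, and let $f\leq g$ be biconvex on $D\cap(S\times\mathbb{R})$. Then $f$ is at most the loss at every node of a plan whose likelihood ratios lie in $S$.
\end{itemize}
Indeed, convexity on $[v',v'']$ with $v''\uparrow\hb(L)$ shows that $f$ satisfies~\eqref{waitineq}. Then ($*$) follows by induction from the leaves.

\emph{Step 2: a finite grid.} Let $S=\set{L_1<\dots<L_n}$, $\beta_i=\hb(L_i)$ and $\beta_0=0$. Set $\Psi_S(L_i,0)=0$. For $k=1,\dots,n$ in turn, and for $i\geq k$, let
\[
m_k(i)=\frac{g(L_i)-\Psi_S(L_i,\beta_{k-1})}{\beta_i-\beta_{k-1}} .
\]
Let $\varphi_k$ be the largest function below $m_k$ on $\set{k,\dots,n}$ that is convex and nonincreasing in $L_i$. Define
\[
\Psi_S(L_i,v)=\Psi_S(L_i,\beta_{k-1})+(v-\beta_{k-1})\varphi_k(i),\qquad\beta_{k-1}\leq v\leq\beta_k .
\]
Call $i$ a \emph{$k$-contact} if $\varphi_k(i)=m_k(i)$. The index $k$ is a $k$-contact. The function $\varphi_k$ is affine in $L_i$ between consecutive $k$-contacts and constant from the last one onwards. For $i>k$, the definitions give
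\begin{align}
\label{contact}
(\beta_i-\beta_k)\,[m_{k+1}(i)-\varphi_k(i)]=(\beta_i-\beta_{k-1})\,[m_k(i)-\varphi_k(i)]\geq0 .
\end{align}
So $\varphi_k\leq m_{k+1}$, and hence $\varphi_k\leq\varphi_{k+1}$, on $\set{k+1,\dots,n}$. If $i>k$ is a $k$-contact, then~\eqref{contact} gives $m_{k+1}(i)=\varphi_k(i)\leq\varphi_{k+1}(i)$. Thus contacts persist: $i$ is also a $(k+1)$-contact.

Since $\varphi_1\geq0$, the function $\Psi_S$ is convex and nondecreasing in $v$. Since each $\varphi_k$ is convex and nonincreasing, $\Psi_S$ is convex in $L$ and submodular. Since $0\leq\varphi_k\leq m_k$, it is at most $g$.

\emph{Step 3: $\Phi\leq\Psi_S$.} Suppose the inequality holds at $v=\beta_{k-1}$ for all $i\geq k$, as it does for $k=1$. Let $\beta_{k-1}<v<\beta_k$. At a $k$-contact $i$, inequality~\eqref{waitineq} gives
\[
\Phi(L_i,v)\leq\Psi_S(L_i,\beta_{k-1})+(v-\beta_{k-1})m_k(i)=\Psi_S(L_i,v).
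\]
By persistence, an index $i\geq k$ that is not a $k$-contact is not a $j$-contact for any $j\leq k$. Hence $\varphi_1,\dots,\varphi_k$, and so $\Psi_S(\cdot,v)$, are affine between consecutive $k$-contacts and constant from the last one onwards. As $\Phi(\cdot,v)$ is convex and nonincreasing, the inequality extends to all $i\geq k$. For $i>k$ it extends to $v=\beta_k$, by~\eqref{waitineq} with $v'\uparrow\beta_k$. This completes the induction.

\emph{Step 4: $\Phi=\Psi$.} Take finitely many points of $D$ and $\epsilon>0$. Choose $S$ to contain all the likelihood ratios in $\epsilon$-optimal plans for these points. By Step~3 and ($*$), $\Phi\leq\Psi_S\leq\Phi+\epsilon$ at these points. Convexity, monotonicity and submodularity each involve finitely many points at a time, so $\Phi$ inherits them. In particular $\Phi$ is biconvex, so $\Phi\leq\Psi$. The reverse inequality is ($*$) with $S=(0,\infty)$.

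\emph{Step 5: schedules.} A plan defines a schedule in which tests are instantaneous, waits last $\ln(1/\delta)$ and leaves are absorbing. This schedule has $X>v$ on every path and $\E[X\mid G]=b$. Hence $\Gamma\geq1-\Psi/L$.

Conversely, a schedule is a finite tree of waiting intervals and instantaneous splits. Suppose it starts from $\ln L$ and has $X>v>0$ on every path. On some path the belief never rises, so $v<\hb(L)$. The claim is that $L(1-\E[X\mid G])\geq\Psi(L,v)$, and the proof is by induction on the tree. For a constant schedule the claim is $g\geq\Psi$. At a split it follows from convexity in $L$, because $L$ is a martingale conditional on $B$. After a waiting interval with discount factor $\delta$, the continuation benefit exceeds $v'=[v-(1-\delta)\hb(L)]/\delta$ on every path. If $v'>0$, use~\eqref{waitineq}. If $v'\leq0$, then~\eqref{waitineq} at $0$ gives $\Psi(L,v)\leq vg(L)/\hb(L)\leq(1-\delta)g(L)$, which suffices. Finally, continuity of $\Psi$ in $v$ extends the claim to schedules with $X\geq v$.
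\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a).]
Fix an equilibrium. Let $v_t$ and $a_t$ be the bad type's continuation payoff and stake. Put $\sigma=x_G/x_B-1$ and $\bar a=rc_B/\lambda$. Then $1/R\leq1+\sigma\leq R$ and
\[
\dd L_t=L_{t-}\sigma_t\,(\dd N_t-x_B\,\dd t).
\]
Since $\sigma$ has the sign of $e_B^*-e_G^*$, Lemma~\ref{lem:ic} gives
\begin{align}
\label{sign}
\sigma\,(a-\bar a)\geq0 .
\end{align}
All drifts in this proof are under $e_B^*$. Constants $C$ do not depend on $r$, the equilibrium or the history.

\emph{Step 1: two estimates.} Fix $M>0$. The process $\exp(-L_t)$ lies in $[0,1]$. By Taylor's theorem its drift is at least $\frac d2\exp(-RM)(L\sigma)^2\ind_{\set{L\leq M}}$. Thus $\E_B\int_0^\infty(L\sigma)^2\ind_{\set{L\leq M}}\dd t\leq2\exp(RM)/d$, and the Cauchy--Schwarz inequality gives
\begin{align}
\label{error}
\E_B\int_0^\infty r\exp(-rt)\,L_t|\sigma_t|\,\ind_{\set{L_t\leq M}}\,\dd t\leq C\sqrt r .
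\end{align}

For a twice continuously differentiable $F$, the drift of $F(L_t,v_t)$ is
\begin{gather*}
rF_v\,[v-\hb(L)+c_Be_B^*]+x_BQ,\\
Q=F(L+L\sigma,v-a)-F(L,v)-F_LL\sigma+F_va .
\end{gather*}
Suppose $F_{LL}\geq0$, $F_{vv}\geq0$ and $F_{Lv}\leq0$ on the segment from $(L,v)$ to $(L+L\sigma,v-a)$. By~\eqref{sign}, the second derivative of $F$ along the segment is
\[
F_{LL}(L\sigma)^2+F_{vv}a^2+2|F_{Lv}|L\sigma a\geq-2|F_{Lv}|\,\bar aL|\sigma| .
\]
With the maximum taken over the segment, it follows that
\begin{align}
\label{Q}
Q\geq-\bar aL|\sigma|\max|F_{Lv}| .
\end{align}

\emph{Step 2: the bad type's payoff.} For $y>0$, let
\[
F^y(L,v)=\big((y-L)^+\big)^3\,\big((v-\hb(y))^+\big)^3 .
\]
This function has the signs needed for~\eqref{Q}, and $Q=0$ when $L>Ry$. Also $F^y_v\,[v-\hb(L)+c_Be_B^*]\geq F^y$. So the drift of $\exp(-rt)F^y(L_t,v_t)$ is at least $-Cr\exp(-rt)L|\sigma|\ind_{\set{L\leq Ry}}$. The process is bounded and tends to zero, so~\eqref{error} yields $F^y(L_0,v_0)\leq C\sqrt r$. The same argument, conditional on the history at $t$, yields $F^y(L_t,v_t)\leq C\sqrt r$ almost surely for all $t$.

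Fix $\epsilon>0$. The compact set $\{(L,v):L\geq0,\ \hb(L)+\epsilon/2\leq v\leq1\}$ is covered by finitely many of the open sets $\set{F^y>0}$. Hence, for small $r$ and in every equilibrium,
\begin{align}
\label{cap}
v_t<\hb(L_t)+\epsilon/2\quad\text{for all $t$, almost surely.}
\end{align}
Because signals have a positive rate, the state $(L+L\sigma,v-a)$ that a signal would produce satisfies the same bound at almost every time and history.

If $\bar a<\epsilon/2$, then $v<\hb(L)+\epsilon$ on the whole segment between these two states. To see this, note that if $\sigma a\geq0$, then $v-\hb(L)$ is monotone along the segment. Otherwise~\eqref{sign} forces $\sigma<0<a\leq\bar a$, and $v-\hb(L)$ exceeds its value at the far end by at most $\bar a$.

\emph{Step 3: the good type's benefit.} Set $\Psi(L,v)=0$ for $v\leq0$. This preserves biconvexity and the monotonicity and submodularity in Prop.~\ref{prop:dual}. Let $\chi$ be a smooth probability density with compact support in $(\epsilon,2\epsilon)$, and define
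\[
F(L,v)=\iint\Psi(L+s,v-s')\,\chi(s)\chi(s')\,\dd s\,\dd s' .
\]
Then $F$ is smooth on a neighbourhood of $\{L\geq0,\ v\leq\hb(L)+\epsilon\}$. On that set $F_v,F_{LL},F_{vv}\geq0$, $F_{Lv}\leq0$ and $0\leq F\leq g+2\epsilon$. Convexity in $v$ gives
\[
F_v\,[v-\hb(L)]\geq F(L,v)-F(L,\hb(L))\geq F(L,v)-g(L)-2\epsilon .
\]
Let $\tau$ be the first time that $L_t\geq M$, where $M>L_0$. By Step~2 and~\eqref{Q}, the drift of $\exp(-rt)F(L_t,v_t)$ before $\tau$ is at least $-r\exp(-rt)[g(L)+2\epsilon+CL|\sigma|]$. Therefore
\[
F(L_0,v_0)\leq\E_B\int_0^\infty r\exp(-rt)g(L_t)\,\dd t+\E_B\big[g(L_\tau)\ind_{\set{\tau<\infty}}\big]+4\epsilon+C\sqrt r .
\]
By the change of measure from $B$ to $G$, the first term on the right is $L_0(1-b)$, with $b$ as in~\eqref{mimic}. The second is at most $L_0(1-\hb(M))$, because $L$ is a nonnegative martingale. The left side is at least $\Psi(L_0+2\epsilon,v_0-2\epsilon)$.

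Now take equilibria with $r\to0$ along which $(V_B,V_G,b)$ converges to some $(v,w,b_*)$. By~\eqref{cap}, $0\leq v\leq\beta(l_0)$. For $0<v'<v$ and small $\epsilon$,
\[
\Psi(L_0+2\epsilon,v')\leq L_0(1-b_*)+L_0(1-\hb(M))+4\epsilon .
\]
Let $M\to\infty$, then $\epsilon\to0$, then $v'\uparrow v$. This gives $b_*\leq\Gamma(l_0,v)$. For $v=0$ the same holds because $\Gamma(l_0,0)=1$. By~\eqref{mimic}, $(v,w)\in K$. Since payoffs are bounded, (a) follows.
\end{proof}

The next lemma constructs the probation regime. In all the constructions, efforts are functions of the left limit of the state.

\begin{lemma}
\label{lem:probation}
Suppose $c_B>1$ and $0<v^*<\beta(l^*)$. For all small $r$ and every $u\in[v^*/2,\beta(l^*))$, the game with prior $l^*$ has an equilibrium with $e_G^*\geq e_B^*$, $V_B=u$ and $V_G=\kappa u+(1-\kappa)\beta(l^*)+O(r)$, uniformly in $u$.
\end{lemma}

\begin{proof}
\emph{Step 1: strategies.} Let $\beta(l_-)=v^*/4$. Choose $\rho>0$ so large that the line $Y(l)=v^*/2+(l-l^*)/\rho$ has $Y(l_--1)\geq v^*/4$. Let
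\[
Z=\set{(l,v):\ l\geq l_--1,\ \ Y(l)\leq v<\beta(l)} .
\]
On $Z$ one has $v\geq v^*/4$ and $l_-<l<l^*+\rho$. Take $r$ small enough that $\bar a=rc_B/\lambda$ satisfies $\bar a<v^*/8$ and $\rho\bar a\leq\min\set{1,\ln R}$. Define the positive Lipschitz function
\[
J(l,v)=\min\set{\rho\bar a,\ l-\beta^{-1}(v-\bar a)}
\]
on $Z$. The state starts at $(l^*,u)$. In $Z$, set $e_G^*=1$ and choose $e_B^*$ so that $x_B=d\exp(J)$. A signal moves the state to $(l-J,v-\bar a)$. Between signals,
\begin{align}
\label{flow}
\dot l=d\,(\exp(J)-1),\qquad\dot v=r\,[v-\beta(l)]+(\lambda+d)\bar a .
\end{align}
The motion of $l$ agrees with~\eqref{bayes}. From the first time $\tau$ at which $v=\beta(l)$, both types exert zero effort and the state is constant.

The state can leave $Z$ only by stopping in this way. A signal with $J<\rho\bar a$ lands exactly on $v=\beta(l)$. A signal with $J=\rho\bar a$ leaves $v-Y(l)$ unchanged and lands at a point with $v\leq\beta(l)$ and $l\geq l_--1$. Between signals $l$ rises, and the derivative of $v-Y(l)$ is at least
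\[
-r+(\lambda+d)\bar a-\frac d\rho\,(\exp(\rho\bar a)-1)=r(c_B-1)-O(r^2)>0 .
\]

\emph{Step 2: the bad type.} For every $e$, $rc_Be+\bar a\,x(e)=(\lambda+d)\bar a$. So $v_t$ solves~\eqref{promise} for $B$, with stake $\bar a$ until $\tau$ and zero afterwards. By Lemma~\ref{lem:ic}, his payoff is $v_t$, every effort is optimal until $\tau$, and zero effort is optimal afterwards.

\emph{Step 3: the good type.} Let $b(l,v)$ and $\bar e(l,v)=\E_G\int_0^\tau r\exp(-rt)\dd t$ be his expected discounted benefit and effort from state $(l,v)$. The bad type is willing to imitate him, so $v=b-c_B\bar e$. The good type's payoff is therefore $\kappa v+(1-\kappa)b$. Since $\kappa\bar a=rc_G/\lambda$, maximal effort is optimal provided that
\begin{align}
\label{goodic}
b(l,v)\geq b(l-J,v-\bar a)\quad\text{on }Z .
\end{align}

All the estimates below are uniform on $Z$, and extrema of $\beta'$ are over $[l_--1,l^*+\rho]$. Put $H=\frac d2(\beta'+\beta'')$ and $J_t=J(l_t,v_t)$. Integration by parts and Taylor's theorem give
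\begin{align}
b(l,v)-\beta(l)&=\E_G\int_0^\tau\exp(-rt)\,d\,\big[\beta'(l_t)(\exp(J_t)-1)+\beta(l_t-J_t)-\beta(l_t)\big]\dd t\notag\\
&=\E_G\int_0^\tau\exp(-rt)\,J_t^2H(l_t)\,\dd t+o(r).\label{expand}
\end{align}
In particular $b=\beta(l)+O(r)$, which gives the payoff in the lemma. It also follows that
\begin{align}
\label{effort}
\bar e(l,v)=[\beta(l)-v]/c_B+O(r).
\end{align}

Two substitutions in~\eqref{expand} each cause an error of $o(r)$. First, $J_t$ can be replaced by $\rho\bar a$. They differ only on the set where $\beta(l)-v\leq\rho\bar a\max\beta'$. By~\eqref{effort}, applied at the first entry into this set, $\E_G\int_0^\tau\exp(-rt)\ind_{\set{J_t<\rho\bar a}}\dd t=O(1)$. The error is thus $O(r^2)$.

Second, $H(l_t)$ can be replaced by $H(l)$. Under $e_G^*$, the process $l_t$ has drift $d(\exp(J)-1-J)=O(r^2)$ and variance rate $dJ^2=O(r^2)$. So $\E_G\int_0^\infty r\exp(-rt)|l_t-l|\dd t=O(\sqrt r)$, and $H$ is uniformly continuous on the relevant interval.

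After these substitutions, \eqref{expand} and~\eqref{effort} give
\[
b(l,v)=\beta(l)+r\,\frac{\rho^2c_B}{\lambda^2}\,H(l)\,[\beta(l)-v]+o(r).
\]
This also holds at stopped states. The coefficient of $r$ is uniformly continuous, so the two sides of~\eqref{goodic} differ by $\beta(l)-\beta(l-J)+o(r)$. If $J=\rho\bar a$, then $\beta(l)-\beta(l-J)\geq\rho\bar a\min\beta'$. Otherwise $\beta(l)-\beta(l-J)=\beta(l)-v+\bar a\geq\bar a$. Both bounds are positive multiples of $r$, so~\eqref{goodic} holds for small $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b).]
\emph{Step 1: choosing a plan.} By the proof of Prop.~\ref{prop:dual}, some plan with root $(L_0,v)$ has value above $\Gamma(l_0,v)-\epsilon$. Among such plans, take one with the fewest tests. Then $b^+>b^-$ at each of its tests.

Suppose instead that $b^+\leq b^-$ at a test with likelihood ratio $L$. Replace the subtree at this node by the subtree of its lower child, with every likelihood ratio multiplied by $L/L^->1$. The labels stay in $D$ and the probabilities $p$ are unchanged. The values of the leaves rise, as do the weights $\delta$. By the last expression in~\eqref{waitvalue} and $b'>v'$, the new subtree has value at least $b^-$, which is at least the value of the node it replaces. The result is a plan with no smaller value and fewer tests, a contradiction.

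\emph{Step 2: implementing the plan.} The following claim is proved by induction from the leaves. Consider a node $(L,v)$ with value $b$, and any constant $C$. For small $r$ and every $u$ with $|u-v|\leq Cr$, the game with prior $\ln L$ has an equilibrium with $e_G^*\geq e_B^*$,
\begin{align}
\label{target}
V_B=u\quad\text{and}\quad V_G=\kappa v+(1-\kappa)b+O(r),
\end{align}
uniformly in $u$. The strategies are given by differential equations and are measurable in $u$. Applying the claim at the root proves (b).

At a leaf, the claim follows from Lemma~\ref{lem:probation}.

At a wait, both types exert zero effort for time $\ln(1/\delta)/r$. They then play the child's equilibrium with promise $[u-(1-\delta)\hb(L)]/\delta=v'+O(r)$. Signals during the wait are ignored, so zero effort is optimal. Equation~\eqref{waitvalue} gives~\eqref{target}.

At a test, set $e_G^*=1$ and $x_B=dL_t/L^-$, which is feasible because $L^+\leq RL^-$. By~\eqref{bayes}, a signal takes the likelihood ratio exactly to $L^-$. Without a signal it rises to $L^+$ in a finite time $T$ that does not depend on $r$. By Bayes' rule, the good type's probability $\exp(-dT)$ of reaching $L^+$ equals $p$. Let the promise start at $u$ and follow
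\[
\dot u_t=r\,[u_t-\beta(l_t)]+(\lambda+d)\bar a .
\]
At a first signal at $t\leq T$, start the lower child's equilibrium with promise $u_t-\bar a$. If there is none, start the upper child's equilibrium at $T$ with promise $u_T$. All these promises are $v+O(r)$.

As in Lemma~\ref{lem:probation}, the bad type's payoff is $u_t$ and he is indifferent among efforts. At time $t$ in the test, the good type's payoff is
\[
\kappa v+(1-\kappa)\,[p_tb^++(1-p_t)b^-]+O(r),\qquad p_t=\exp(-d(T-t))\geq p .
\]
This gives~\eqref{target}. His stake is at least $(1-\kappa)p(b^+-b^-)-O(r)$, which exceeds $rc_G/\lambda$ for small $r$. So maximal effort is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c).]
\emph{Step 1: the diagonal.} Fix $v\in(0,\beta(l_0))$. Let $\underline a=rc_G/\lambda$, $\beta(l_-)=v/2$ and $Y(l)=v+\underline a\,(l-l_0)/\ln R$. For small $r$, $\underline a<v/4$ and $Y(l_--\ln R)\geq v/2$. Start the state $(l,u)$ at $(l_0,v)$. On the bounded set
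\[
Z=\set{(l,u):\ l\geq l_--\ln R,\ \ Y(l)\leq u<\beta(l)},
\]
let $J=\min\set{\ln R,\ l-\beta^{-1}(u-\underline a)}$, $e_B^*=0$ and $x_G=(\lambda+d)\exp(-J)$. A signal moves the state to $(l-J,u-\underline a)$. Between signals, $\dot l=\lambda+d-x_G\in[0,\lambda]$ and $\dot u=r[u-\beta(l)]+(\lambda+d)\underline a$. The types pool once $u=\beta(l)$.

The logarithmic mean $\lambda/\ln R$ of $d$ and $\lambda+d$ is less than their arithmetic mean. So between signals the derivative of $u-Y(l)$ is at least
\[
-r+\underline a\,(\lambda+d-\lambda/\ln R)>r\,(c_G/2-1)\geq0 .
\]
As in Lemma~\ref{lem:probation}, a signal either stops the process or keeps it in $Z$. The bounded process $u_t$ solves~\eqref{promise} for both types, with stake $\underline a$ until it stops. At this stake $G$ is indifferent and $B$ prefers zero effort. This is an equilibrium with payoffs $(v,v)$.

\emph{Step 2: the interior.} Fix $0<v'<v<\beta(l_0)$ and $T>0$. Since $c_B>c_G\geq2$, part (b) supplies equilibria with $V_B=v$ and $V_G\to W(v)$. Let both types start with zero effort. At the first signal before $T$, switch to such an equilibrium. If there is no signal, switch at $T$ to the equilibrium with payoffs $(v',v')$.

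Before the switch, each type's stake is at most $-\exp(-(\lambda+d)T)(v-v')+O(r)$, so zero effort is optimal for small $r$. The payoffs converge to the mixture of $(v',v')$ and $(v,W(v))$ that puts weight $\exp(-(\lambda+d)T)$ on the former. Such mixtures are dense in $K$. Compactness of $K$ and part (a) give Hausdorff convergence.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:closed}.]
(a) The function $\gamma$ is positive and convex with $\gamma(0+)=0$, so it is nondecreasing. Thus $\gamma(v)\leq\gamma(\hb(L))=g(L)$ on $D$, and $\Psi\geq\gamma$. Also $\Psi(L,v)\leq g(L')$ for $L'\leq L$ with $\hb(L')>v$. Letting $\hb(L')\downarrow v$ gives $\Psi\leq\gamma$.

(b) Direct calculation gives $W(v)-W_0(v)=(1-\kappa)[vh(L_0)-\Psi(L_0,v)]/L_0$. This is concave in $v$, and nonnegative by~\eqref{waitineq} with $v'=0$. So it is either zero throughout $(0,\beta(l_0))$ or positive throughout.

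The function $v\operatorname{vex}h(L)$ is biconvex and at most $g$ on $D$. Hence $h(L_0)=\operatorname{vex}h(L_0)$ implies $W=W_0$. Conversely, $\lim_{v\downarrow0}\Psi(L,v)/v$ exists by convexity in $v$, and it is a convex function of $L$ below $h$. If $W=W_0$, this function equals $h$ at $L_0$, so $h(L_0)=\operatorname{vex}h(L_0)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:noiseless}.]
Write $W_0(v)=1-\kappa+\xi v$, where $\xi=1-(1-\kappa)/\beta(l_0)\leq\kappa$. Let
\[
A=\set{(v,w):\ v\leq\beta(l_0),\ \ w-\xi v\leq1-\kappa}.
\]
This set is closed and convex. It contains each flow pair $(\beta(l)-c_Be,\ \beta(l)-c_Ge)$ with $l\leq l_0$, because $(1-\xi)\beta(l)-(\kappa-\xi)c_Be\leq1-\kappa$.

Consider a history that both types reach with positive probability and at which $l\leq l_0$. The continuation payoffs lie in $[0,1]$ and satisfy~\eqref{mimic}. Some effort used by $B$ at this history does not raise the belief. If $G$ does not use it, then $B$ is revealed and receives no further benefit on the path. In that case $V_B=0$ and $V_G\leq1-\kappa$, so the continuation pair is in $A$. If $G$ does use it, then the effort is optimal for both types. The continuation pair is then the discounted average of a flow pair in $A$ and the continuation pair at another history of the same kind. Iterating from the initial history shows that $(V_B,V_G)\in A$.
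\end{proof}

\end{document}
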